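# Runaway Acquisition and the Critical Price of Lattice Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Lattice Distillation trains an acquisition policy to imitate a teacher that sees the complete record and replans at every evidence subset. Every teacher plan is short, but the plans change as evidence arrives. We ask how long the student can be kept querying.

For independent evidence groups and log-risk scores of range $L$, the answer changes at a price of exactly one nat per query. Consider a student that continues while some query receives a non-negligible share of the target probability. At prices of at least one nat, it makes $\operatorname{poly}(L)$ queries in expectation, for any number of groups and any dependence of the label on them. At every smaller price, the worst case is $e^{\Theta(L)}$. This happens even on instances where the label is almost pure noise and the optimal policy buys nothing. Above one nat we also bound the student's error by the teacher's confidence in hindsight, without assuming that teacher and online action rankings agree.

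## 1 Introduction

An acquisition price is meant to limit spending. If terminal scores lie in an interval of length $L$ and each query costs at least $\lambda$, an optimal policy makes at most $L/\lambda$ queries in expectation. A planner that sees the complete record obeys the same limit on every record.

Subset Lattice Distillation (SLD; Zhang et al., 2026) learns from such a planner. Its teacher finds the best continuation from every subset of a labeled record. Its student predicts the teacher's next action from the evidence observed so far. Does the student inherit a spending limit?

It would if plans were never revised. A student that only buys groups belonging to a fixed plan with conditional probability at least $\gamma$ makes at most $L/(\lambda\gamma)$ queries in expectation. In SLD, however, an observation outside the plan can spoil it, and the teacher then proposes another. The student may follow a long sequence of short plans without completing any.

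The argument rests on one observation: *on the log-risk scale, the expected damage a query does to plans that omit it is at most one nat times the probability that the plan includes it*. When the plan includes the query, the teacher saves its price. A price of one nat therefore makes the teacher's value a supermartingale. Below that price, the damage can cancel the savings for exponentially many steps.

**Contributions.**

- **A stopping bound.** At prices of at least one nat, the expected number of queries is polynomial in $L$ and independent of the number of groups (Theorem 2).
- **An exact threshold.** At every smaller price, the worst case is exponential in $L$ (Theorem 3 and Corollary 5).
- **Accuracy at stopping.** Above one nat, the student is accurate whenever the teacher is confident at doubled prices (Theorem 6).

## 2 Related Work

Oracle supervision for acquisition includes behavioral cloning of nongreedy oracles (Valancius et al., 2024) and distillation of a myopic label-aware teacher under a hard budget (Meng et al., 2026). Imitating an informed teacher can fail under partial observation (Warrington et al., 2021), although guarantees exist for adaptive submodular objectives (Choudhury et al., 2018). Zhang et al. (2026) prove optimality under action-margin conditions. They also give a regret bound with a factor $2^{K/2}$ for $K$ groups. Their only unconditional limit on the number of queries is $K$, and we know of no earlier limit for this student that is independent of $K$. Kleinberg and Oren (2014) exhibit exponential costs of replanning for a different reason, present bias.

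A second line of work concerns evidence selected in hindsight. Label-aware selection can inflate confidence (Jethani et al., 2023), and Wäldchen et al. (2024) counter this with an adversarial selector. Smyth (2002) converts short, rarely conflicting certificates into a shallow decision tree. Blanc et al. (2021) apply his theorem to exact certificates. Our accuracy proof adapts the disjoint-certificate argument of Smyth and of Kahn et al. (2011) to noisy, replanned certificates. Its selection lemma is close in spirit to decision-list compression (Lovett et al., 2020) and stable sample compression (Bousquet et al., 2020; Campi and Garatti, 2023). The truncation in our drift argument resembles the one-coordinate step of Talagrand (1995).

## 3 Problem Formulation

A record $W=(X,Y)$ has groups $X=(X_m)_{m\in\mathcal M}$, with $K=|\mathcal M|$, and a label taking $n\ge2$ values. We condition on any mandatory evidence and assume that **the groups are independent**. They may take values in any measurable spaces, and the law of $Y$ given $X$ is arbitrary. Costs satisfy $c_m\ge1$, so every query has price at least $\lambda>0$. Write $c(R)=\sum_{m\in R}c_m$.

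**Scores.** SLD applies a log-risk calibration to its terminal scores. We use an idealized version with exact posteriors and a floor $\delta=e^{-L}$, where $L\ge\lambda$:
$$
r^y_S=P(Y\ne y\mid X_S),\qquad M^y_S=\delta+(1-\delta)r^y_S,\qquad \rho^y(S)=\log M^y_S\in[-L,0].
$$
A record is scored at its own label. Logarithms are natural, so prices are in nats.

**Teacher.** The backward recurrence of SLD has the solution
$$
\widetilde V^y_\lambda(S)=\min_{R\subseteq\mathcal M\setminus S}\big[\rho^y(S\cup R)+\lambda c(R)\big]\in[-L,0].
$$
We call a minimizer an *optimal plan*. It contains at most
$$k=\lfloor L/\lambda\rfloor$$
groups. The disadvantage of querying $m$ is
$$
\Gamma^y(S,m)=\lambda c_m+\widetilde V^y_\lambda(S\cup\{m\})-\widetilde V^y_\lambda(S)\ge0,
$$
and that of stopping is $\rho^y(S)-\widetilde V^y_\lambda(S)$.

*Soft targets* at temperature $T$ are proportional to $e^{-\Gamma^Y/T}$. Their limit as $T\to0$ is uniform on all optimal actions. *Plan targets* are uniform on the first optimal plan in a fixed order of subsets, and select stop if that plan is empty. We call both of these zero-temperature versions *hard targets*. They coincide when the optimal plan is unique.

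**Student.** The *exact student* $\bar p(\cdot\mid X_S)$ is the conditional mean of the target, which minimizes the distillation cross-entropy. Policies are deterministic functions of the observed history. We write $S_{\rm end}$ for the final mask and $N=|S_{\rm end}|$.

## 4 The Critical Price

**Overview.** We first identify a decoding rule under which a spending limit is possible. We then bound spending at or above one nat and show that the bound fails below it. Appendices A and B contain the proofs.

### 4.1 A floor on query probabilities

Argmax decoding follows the leading query however small its probability is. No price prevents this from causing long runs.

**Proposition 1 (Unrestricted argmax).** *Fix $\lambda>0$. For all large $L$, there is an instance on which the exact student with hard targets and argmax decoding has $\mathbb EN\ge e^{L/8}/L$.*

We therefore use the *$\gamma$-threshold decoder*. It queries a most probable group if that group's probability exceeds $\gamma$, and otherwise stops.

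### 4.2 Stopping at or above one nat

Call a policy *$\gamma$-supported* if it queries $m$ at $X_S$ only when
$$P\big(\Gamma^Y(S,m)\le\tfrac12\mid X_S\big)\ge\gamma.$$

**Theorem 2 (Dimension-free stopping).** *Let $\lambda\ge1$ and $\varepsilon=\min\{\lambda-1,1\}$. Every $\gamma$-supported policy satisfies*
$$
\mathbb EN\le\frac{21\,nL}{\gamma\,(\varepsilon+\gamma/n)}.
$$

The exact hard-target student with threshold $\gamma$ is $\gamma$-supported. The theorem also covers smoothing and fitting error. The soft target of a query is at most $\mathbf 1\{\Gamma^Y\le\frac12\}+e^{-1/(2T)}$. Hence a thresholded student is $\gamma/2$-supported if $e^{-1/(2T)}\le\gamma/4$ and its probabilities are within $\gamma/4$ of $\bar p$.

### 4.3 Runaway acquisition below one nat

**Theorem 3 (Runaway acquisition).** *Fix $0<\lambda<1$. As $L\to\infty$, there are instances with a binary label, unit costs and $K=e^{\Theta(L)}$ independent finite-valued groups such that:*

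1. *The Bayes error given all the evidence is $\frac12-o(1)$, and the optimal online policy makes no query.*
2. *For every $\gamma\le1/(8k)$, the exact student with threshold $\gamma$ acquires $(1-o(1))K$ groups with probability $1-o(1)$.*

*This holds for hard targets, and for soft targets at all sufficiently small temperatures, depending on $L$.*

The groups are arranged in blocks. Within a block, the teacher shows only the favorable groups. The predictor expects more of them among the unseen groups and becomes confident. As the student reads the block, this confidence disappears. By then the next block, which can be interpreted only after the earlier ones are complete, has come within the teacher's reach.

The same construction gives $e^{\Omega(1/\lambda)}$ queries as $\lambda\to0$ for the uncalibrated score $r^y_S$ (Appendix B.4). The polynomial regime thus depends on the calibration.

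Exponential growth is the worst possible.

**Proposition 4 (A bound at every price).** *For every $\lambda>0$, the exact hard-target student with threshold $\gamma$ satisfies $\mathbb EN\le n\,3^k e^{2L}/(\gamma\lambda^2)$.*

Combining the last three results gives the dichotomy.

**Corollary 5 (Critical price).** *Fix $\lambda$ and $n$, and let $\gamma=1/(8k^2)$. For the exact hard-target student, the supremum of $\mathbb EN$ over all $K$ and all instances is*
$$
O(L^3)\ \text{ if }\lambda>1,\qquad O(L^5)\ \text{ if }\lambda=1,\qquad e^{\Theta(L)}\ \text{ if }\lambda<1.
$$

## 5 From Hindsight Confidence to Online Accuracy

A threshold might limit spending merely by stopping too early. The next result bounds the error at the stopping history. When $\lambda>1$, there is a $\beta\in(0,1)$ with
$$e^{-\beta\lambda}\le1-\beta.\tag{1}$$

**Theorem 6 (Accuracy at stopping).** *Let $\lambda>1$, let $\beta$ satisfy (1), and let $\gamma=1/(8k^2)$. Use plan targets and the $\gamma$-threshold decoder, with any student whose probabilities are within $\gamma/4$ of $\bar p$ at every history. Let $\widehat Y$ be the most probable label at stopping. Then*
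$$\mathbb EN\le\frac{336\,nLk^2}{\min\{\lambda-1,1\}},$$
*and for every $s>0$,*
$$
P(\widehat Y\ne Y)\le3\,P\big(\widetilde V^Y_{2\lambda}(\varnothing)>-2s\big)+11\,n\,e^{-\beta s}.
$$

The benchmark on the right chooses its evidence after seeing every group and the label. Neither bound depends on $K$ or on an action margin.

The proof, in Appendix C, shows that this teacher is rarely confident in a wrong label:
$$
P\big(Y\ne y,\ \widetilde V^y_\lambda(S)\le-s\mid X_S\big)\le e^{-\beta s}.\tag{2}
$$
No such inequality holds below one nat. On the instances of Theorem 3, the left side tends to $\frac12$ for $y=1$, $S=\varnothing$ and every fixed $s$.

## 6 Conclusion

For independent groups and log-risk scores, a thresholded lattice student inherits a polynomial spending limit exactly when queries cost at least one nat. Above that price it also has an error guarantee that does not depend on the number of groups.

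These are worst-case results for exact posteriors and low temperatures. They make no prediction about the four-group influenza benchmark of Zhang et al. (2026). The lower bound uses large alphabets, and the critical price for a fixed alphabet may be smaller. We do not treat dependent groups, and we do not know whether the doubled price in Theorem 6 is necessary.

## Appendix A. Stopping Bounds: Analysis and Proofs

Two facts are used throughout. Whether a policy reaches $S$, and which action it takes there, depend only on $X_S$. Also, writing $X_{-m}$ for all groups other than $m$, independence gives
$$
\mathbb E[M^y_{A\cup\{m\}}\mid X_{-m}]=M^y_A\qquad(m\notin A).\tag{3}
$$
Here $y$ is a fixed parameter. We never condition on $Y=y$.

### A.1 Drift of the teacher's value

**Lemma 7 (One-query drift).** *Let $\lambda\ge1$ and $m\notin S$. Put $D=\widetilde V^y_\lambda(S)-\widetilde V^y_\lambda(S\cup\{m\})$ and $q=P(\Gamma^y(S,m)\le\frac12\mid X_S)$. Then*
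$$\mathbb E[D\mid X_S]\ge q(\varepsilon+q)/21.$$

*Proof.* Let $R_0$ be the first best plan from $S$ among those that omit $m$, and let $v$ be its value. Both are functions of $X_{-m}$. Put $u=\widetilde V^y_\lambda(S\cup\{m\})$ and $h=e^{u-v}$.

The plan $R_0$ remains available from $S\cup\{m\}$, so
$$h\le M^y_{S\cup R_0\cup\{m\}}\big/M^y_{S\cup R_0}.$$
By (3), $\mathbb E[h\mid X_{-m}]\le1$, and hence $\mathbb E[h\mid X_S]\le1$.

Since $\widetilde V^y_\lambda(S)=\min\{v,\lambda c_m+u\}$, we have
$$D=\min\{-\log h,\ \lambda c_m\}.$$
Let $G=\{\Gamma^y(S,m)\le\frac12\}$. On $G$ we have $D\ge\lambda c_m-\frac12\ge\frac12$, so $h\le e^{-1/2}$.

Set $\tau=q/20$. We claim that pointwise
$$
D\ge1-\tau-e^{-\tau}h+(\varepsilon/20+\tau)\mathbf 1_G.\tag{4}
$$
The right side is at most $1+\varepsilon\le\lambda c_m$, so it suffices to compare it with $-\log h$. With $x=e^{-\tau}h$, that comparison reads
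$$x-1-\log x\ge(\varepsilon/20+\tau)\mathbf 1_G.$$
The left side is always nonnegative. On $G$ we have $x\le e^{-1/2}$, so it is at least $e^{-1/2}-\frac12>\frac1{10}\ge\varepsilon/20+\tau$. This proves (4).

Take conditional expectations in (4) and use $1-\tau-e^{-\tau}\ge-\tau^2/2$:
$$
\mathbb E[D\mid X_S]\ge-\frac{q^2}{800}+\frac{q\varepsilon}{20}+\frac{q^2}{20}\ge\frac{q(\varepsilon+q)}{21}.\qquad\square
$$

### A.2 Proof of Theorem 2

Let $\Psi(S)=\sum_y\widetilde V^y_\lambda(S)\in[-nL,0]$. Suppose the policy queries $m$ at $X_S$, and let $q_y$ be the probability in Lemma 7 for label $y$. The support condition gives $\sum_yq_y\ge\gamma$, and therefore $\sum_yq_y^2\ge\gamma^2/n$. Thus
$$
\mathbb E[\Psi(S)-\Psi(S\cup\{m\})\mid X_S]\ge\gamma(\varepsilon+\gamma/n)/21.
$$
Multiply by the indicator that the policy reaches $S$ and queries $m$, take expectations, and sum over $(S,m)$. The left side telescopes along each path to $\mathbb E[\Psi(\varnothing)-\Psi(S_{\rm end})]\le nL$. The indicators sum to $N$. $\square$

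### A.3 Proof of Proposition 4

We use the noise-stability potential familiar from regularity lemmas (Jones, 2016). Fix $y$. For $A\subseteq\mathcal M\setminus S$, define the Efron–Stein component
$$f_{S,A}=\sum_{B\subseteq A}(-1)^{|A\setminus B|}M^y_{S\cup B}.$$
These components are orthogonal given $X_S$, and $M^y_{S\cup R}=\sum_{A\subseteq R}f_{S,A}$. Hence
$$\Phi^y(S)=\sum_A2^{-|A|}\,\mathbb E[f_{S,A}^2\mid X_S]\in[0,1].$$
For $m\notin S\cup A$ we have $f_{S\cup\{m\},A}=f_{S,A}+f_{S,A\cup\{m\}}$. Orthogonality then gives
$$
\mathbb E[\Phi^y(S\cup\{m\})\mid X_S]-\Phi^y(S)=\sum_{A\ni m}2^{-|A|}\,\mathbb E[f_{S,A}^2\mid X_S].\tag{5}
$$

If $m$ is an optimal action for $y$, it belongs to an optimal plan $R$. Dropping $m$ cannot improve that plan, so
$$M^y_{S\cup(R\setminus\{m\})}-M^y_{S\cup R}\ge(e^\lambda-1)\delta\ge\lambda\delta.$$
By Cauchy–Schwarz and $\sum_{A\subseteq R}2^{|A|}\le3^k$,
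$$
\lambda^2\delta^2\le\Big(\sum_{m\in A\subseteq R}f_{S,A}\Big)^2\le3^k\sum_{A\ni m}2^{-|A|}f_{S,A}^2.
$$
A queried group is optimal for some label with conditional probability greater than $\gamma$. By (5), each query raises $\sum_y\Phi^y\in[0,n]$ by at least $\gamma\lambda^2\delta^23^{-k}$ in conditional expectation. Telescoping as in A.2 completes the proof. $\square$

## Appendix B. Runaway Constructions

### B.1 Proof of Proposition 1

Take $K=\lceil e^{L/8}\rceil$ independent Bernoulli$(\theta)$ groups of unit cost, with $(1-\theta)^K=e^{-L/2}$. Let $Y=\max_mX_m$. Note that $\theta\le L/(2K)$.

Suppose at most $K/2$ groups have been observed and all are zero. Then $r=P(Y=0\mid X_S)$ lies in $[e^{-L/2},e^{-L/4}]$. When $Y=1$, stopping scores at least $-L/2$, whereas revealing a one has value $-L+\lambda$.

For large $L$, stop therefore has probability at most $r$, while some query has probability at least $(1-r)/K>r$. The student continues at every such history, so
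$$
\mathbb EN\ge\sum_{i=0}^{\lfloor K/2\rfloor}(1-\theta)^i\ge\frac{1-e^{-L/4}}{\theta}\ge\frac KL.\qquad\square
$$

### B.2 The instance for Theorem 3

Fix an integer $d\ge8$ such that $p=1/d$ satisfies $\lambda+3p\le1$. Set
$$
\eta=\frac{p^4}{4(2\log d+1)},\qquad J=\lceil e^{\eta^2k/4}\rceil,\qquad\alpha=2e^{-\eta^2k/2}.
$$
By Hoeffding's inequality, a sum of at most $k$ independent Bernoulli$(p)$ variables deviates from its mean by more than $\eta k/2$ with probability at most $\alpha$. Also, $Jk\alpha=e^{-\Omega(L)}$.

**Groups.** There are $J$ ordered blocks of $k$ groups, linked by additive secret sharing. Group $m$ holds a symbol $U_m$. It also holds a share $Z_{m,m'}$ for each group $m'$ in a later block. All symbols and shares are independent and uniform on $\mathbb Z_d$, so the groups are independent. Call $m'$ *marked* if
$$
U_{m'}+\sum_{m\text{ in an earlier block}}Z_{m,m'}=0.
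$$

**Label.** A block *passes* if it has at most $(p+\eta)k$ marked groups. If all blocks pass, $Y$ is a fair coin on $\{0,1\}$. Otherwise $Y=1$. Thus $P(Y=1\mid X)\ge\frac12$ and
$$r^1_A=\tfrac12P(\text{all blocks pass}\mid X_A).$$

**Lemma 8 (Only the first incomplete block is readable).** *Let $j$ be the first block not contained in a mask $A$. Then $X_A$ determines the marks of the groups of $A$ in blocks $1,\dots,j$. Given $X_A$, all other marks are independent Bernoulli$(p)$. In particular, removing groups beyond block $j$ from $A$ changes neither label's score.*

*Proof.* All shares needed in blocks $1,\dots,j$ are observed, which gives the first claim. Choose a missing group $m_0$ in block $j$. The sum defining the mark of a missing group $m$ in block $j$ contains $U_m$. The sum for a group $m'$ in a later block contains $Z_{m_0,m'}$. These variables are unobserved, independent and uniform, and each occurs in only one sum. $\square$

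### B.3 Proof of Theorem 3

Call a history *regular* if both of the following hold:

- It consists of blocks $1,\dots,j-1$ and a proper, possibly empty, subset of a *current block* $j<J$.
- In each block, the number of observed marked groups is within $\eta k/2$ of $p$ times the number of observed groups.

At a regular history, for large $L$,
$$M^1_S\ge r^1_S\ge\tfrac12(1-J\alpha)\ge\tfrac14.\tag{6}$$

Call a completion of this history *typical* if the numbers of marked groups in the unobserved part of block $j$ and in block $j+1$ are each within $\eta k/2$ of their means. This has conditional probability at least $1-2\alpha$.

**Step 1: on a typical completion, the teacher for label 1 strictly prefers to continue.** Suppose the current block has $u$ unobserved groups, of which $b$ are marked. Reveal exactly those $b$ groups. At least $(p-\eta)k$ marked groups are then visible in the block. It can pass only if at most $2\eta k$ of its $u-b$ unseen groups are marked.

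The score of a mask conditions on the revealed values and ignores how the mask was chosen. It therefore treats the number of unseen marked groups as $B\sim\mathrm{Bin}(u-b,p)$. The resulting risk $r$ satisfies
$$
r\le P(B\le2\eta k)\le p^{-2\eta k}\,\mathbb Ep^{B}\le d^{\,2\eta k}e^{-p(1-p)(u-b)}.
$$
Using $b\le pu+\eta k$ and $\lambda+3p\le1$,
$$
\log r+\lambda b\le2\eta k\log d-p(1-p)u+(p+\lambda)b\le\tfrac14p^4k-p^2u.\tag{7}
$$

If $u\ge p^2k/2$, let $R$ be this plan. Otherwise let $R$ consist of all $u$ remaining groups of block $j$ and the marked groups of block $j+1$. In the second case, (7) applies to block $j+1$ with $k$ unobserved groups, and completing block $j$ costs at most $p^2k/2$. In both cases,
$$
r^1_{S\cup R}\,e^{\lambda|R|}\le e^{-p^4k/4},\qquad|R|\le(p^2/2+p+\eta)k\le k/5.\tag{8}
$$
Consequently,
$$
e^{\widetilde V^1_\lambda(S)}\le M^1_{S\cup R}\,e^{\lambda|R|}\le e^{-4L/5}+e^{-p^4k/4}.\tag{9}
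$$
For large $L$, comparison with (6) shows that stopping is strictly suboptimal.

**Step 2: some query exceeds the threshold.** By Lemma 8, an optimal plan containing a group $m'$ must complete every block before that of $m'$. Otherwise dropping $m'$ would save $\lambda$ without changing the score. This holds for both labels.

Optimal plans have at most $k$ groups, so they cannot complete both blocks $j$ and $j+1$. All optimal queries therefore lie in these two blocks.

By Step 1, the total probability of queries under $\bar p$ is at least $\frac12(1-2\alpha)>\frac14$. It is spread over at most $2k$ groups, so some group has probability greater than $1/(8k)$.

**Step 3: every most probable query lies in the current block.** Let $m'$ be in block $j+1$. By Step 2, a hard target that gives positive weight to $m'$ gives equal weight to every unobserved group $m$ of block $j$. So on every record, the target of each such $m$ is at least that of $m'$.

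With positive probability, $Y=1$, the completion is typical, and $m'$ is unmarked. On this event $m'$ is in no optimal plan. Indeed, such a plan leaves block $j+1$ incomplete, so hiding $m'$ saves $\lambda$ and cannot increase the probability of passing. By Steps 1 and 2, some group of block $j$ has positive target on each record in this event. Hence some $m$ in block $j$ has $\bar p(m\mid X_S)>\bar p(m'\mid X_S)$.

**Step 4: the history stays regular.** At every regular history, the student queries the current block. By Lemma 8, the new mark is Bernoulli$(p)$ independently of the past. A union bound over at most $Jk$ partial block counts shows that, with probability at least $1-Jk\alpha$, the history remains regular until the first $J-1$ blocks are complete. This proves part 2 for hard targets.

The instance is finite, and the conclusions of Steps 2 and 3 are strict inequalities. They therefore persist for all sufficiently small $T>0$.

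**Step 5: the evidence has almost no online value.** Let $F$ be the event that some block fails, so $P(F)\le J\alpha=e^{-\Omega(L)}$. The Bayes error given $X$ is $\frac12(1-P(F))$.

For any policy, the posterior probability of $F$ at stopping has mean $P(F)$. It exceeds $\sqrt{P(F)}$ with probability at most $\sqrt{P(F)}$. Since scores are at least $-L$, the expected terminal score is at least $\log\frac12-o(1)$, uniformly over policies. Immediate stopping attains $\log\frac12+o(1)$, so a first query of price $\lambda$ is suboptimal for large $L$. This proves part 1. $\square$

Equation (9) at $S=\varnothing$, together with $P(Y=0)\to\frac12$, also proves the failure of (2) stated in Section 5.

### B.4 Uncalibrated scores

Use the score $r^y_S\in[0,1]$, let $\lambda\to0$, and take $k=\lfloor1/\lambda\rfloor$ and $d=8$. Optimal plans again have at most $k$ groups. By (6) and (8), the plan of Step 1 lowers the score from at least $\frac14$ to $o(1)$ at a cost of at most $\frac15$. Steps 2–4 use no other property of the score beyond its being increasing in the risk. The student therefore makes $e^{\Omega(1/\lambda)}$ queries with probability $1-o(1)$.

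## Appendix C. Accuracy at Stopping

### C.1 A union bound for selected plans

**Lemma 9 (Selection bound).** *Assume (1). For each $R$, let $\phi_R$ be a real function of $X_R$, and let $R^*$ be the first minimizer of $\phi_R$ in a fixed order. If events $B_R$ satisfy $P(B_R\mid X_R)\le e^{-s-\lambda|R|}$ for all $R$, then $P(B_{R^*})\le e^{-\beta s}$.*

*Proof.* Put $t=1-\beta$. Consider any finite ordered family of functions $\phi_j(x_{R_j})$, with repeated sets $R_j$ allowed. Let $a_j(x_{R_j})$ be the probability, over the remaining groups, that $j$ is the first minimizer. We claim
$$
\sum_jt^{|R_j|}\,\mathbb Ea_j^t\le1.\tag{10}
$$

We induct on the number of groups. With no groups, at most one $a_j$ is one and the others vanish.

For the inductive step, fix a group $m$ and form two kinds of smaller family. Let $a^v_j$ refer to the family obtained by fixing $X_m=v$. Let $a^\circ_j$ refer to the subfamily with $m\notin R_j$.

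If $m\in R_j$, then
$$t^{|R_j|}\mathbb Ea_j^t=t\cdot t^{|R_j\setminus\{m\}|}\,\mathbb E_v\mathbb E(a_j^v)^t.$$
If $m\notin R_j$, then $a_j=\mathbb E_va^v_j$ and $a^v_j\le a^\circ_j$, because removing competitors cannot displace a winner. Any random variable $z\in[0,1]$ satisfies
$$(\mathbb Ez)^t\le1-t+t\,\mathbb Ez\le1-t+t\,\mathbb Ez^t.$$
Taking $z=a^v_j/a^\circ_j$ gives
$$
a_j^t\le(1-t)(a^\circ_j)^t+t\,\mathbb E_v(a^v_j)^t,
$$
which is trivial when $a^\circ_j=0$.

The sum in (10) is thus at most $1-t$ times the sum for the subfamily, plus $t$ times the average sum for the families with $X_m$ fixed. Each is at most one by induction, proving (10).

Finally, with $a_R=P(R^*=R\mid X_R)$,
$$
P(B_{R^*})\le\sum_R\mathbb E\min\{a_R,e^{-s-\lambda|R|}\}\le e^{-\beta s}\sum_Re^{-\beta\lambda|R|}\,\mathbb Ea_R^t\le e^{-\beta s}.\qquad\square
$$

To obtain (2), condition on $X_S$ and apply Lemma 9 with
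$$\phi_R=\rho^y(S\cup R)+\lambda c(R),\qquad B_R=\{Y\ne y,\ \phi_R\le-s\}.$$
The hypothesis holds because $r^y_{S\cup R}\le M^y_{S\cup R}\le e^{-s-\lambda|R|}$ whenever $\phi_R\le-s$.

### C.2 Confidence survives acquisition

**Lemma 10 (Persistence).** *Under (1), every policy and every fixed label $y$ satisfy*
$$P\big(\widetilde V^y_\lambda(S_{\rm end})>\widetilde V^y_{2\lambda}(\varnothing)+s\big)\le e^{-\beta s}.$$

*Proof.* The event $\{S_{\rm end}=A\}$ depends only on $X_A$. For fixed $R$, the tower property gives
$$
\mathbb E[M^y_{R\cup S_{\rm end}}\mid X_R]=\sum_A\mathbb E[\mathbf 1\{S_{\rm end}=A\}M^y_{\mathcal M}\mid X_R]=M^y_R.
$$
By Markov's inequality, the events $B_R=\{M^y_{R\cup S_{\rm end}}>e^{s+\lambda c(R)}M^y_R\}$ satisfy the hypothesis of Lemma 9. Apply it with $\phi_R=\rho^y(R)+2\lambda c(R)$. Outside $B_{R^*}$,
$$
\widetilde V^y_\lambda(S_{\rm end})\le\rho^y(R^*\cup S_{\rm end})+\lambda c(R^*)\le\widetilde V^y_{2\lambda}(\varnothing)+s.\qquad\square
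$$

### C.3 Proof of Theorem 6

The policy is $\gamma/2$-supported, so Theorem 2 gives the bound on $\mathbb EN$.

For the error we use the dual BKR inequality of Kahn et al. (2011), in the form of Goldstein and Rinott (2015, Theorem 1.5). Let $X$ have independent coordinates and let $X'$ be an independent copy. If $f_R,f'_R\ge0$ depend only on the coordinates in $R$, then
$$
\mathbb E\max_{R\cap R'=\varnothing}f_R(X)f'_{R'}(X')\le\mathbb E\max_{R,R'}f_R(X)f'_{R'}(X).\tag{11}
$$

Condition on a history $X_S$ at which the student stops. The remaining groups are still independent, and each has $\bar p(m\mid X_S)\le2\gamma$. A member of the teacher's plan receives target at least $1/k$. Each group therefore belongs to the plan with probability at most $2\gamma k=1/(4k)$.

Call a record *confident* if $\widetilde V^Y_\lambda(S)\le-s$. Define
$$u=P(\text{not confident}),\qquad g_y=P(Y=y,\text{ confident}),\qquad g_*=\max_yg_y.$$
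Split the labels into two classes by repeatedly adding a label to the class of smaller total $g$-mass. Name the classes $\mathcal Y_0,\mathcal Y_1$ so that their masses satisfy $G_0\ge G_1$. Then
$$G_0-G_1\le g_*,\qquad G_0+G_1=1-u.$$

Draw two records independently given the history. The second record's plan has at most $k$ groups, so given that record, the first plan meets it with probability at most $\frac14$. With probability at least $G_1(G_0-\frac14)$, the first record is confident with label in $\mathcal Y_0$, the second is confident with label in $\mathcal Y_1$, and their plans are disjoint.

Let $f_R$ indicate that $\rho^y(S\cup R)+\lambda c(R)\le-s$ for some $y\in\mathcal Y_0$, and define $f'_R$ likewise for $\mathcal Y_1$. The left side of (11) is at least $G_1(G_0-\frac14)$. The right side is the probability that a single record has $\widetilde V^y_\lambda(S)\le-s$ for a label in each class. At least one of those two labels is wrong, so (2) gives
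$$G_1(G_0-\tfrac14)\le ne^{-\beta s}.$$

Since $G_0\ge(1-u)/2$ and $G_1\le\frac12$, it follows that $G_1\le4ne^{-\beta s}+u$. The conditional error of the most probable label is at most
$$
1-g_*\le1-G_0+G_1=u+2G_1\le3u+8ne^{-\beta s}.
$$

Now average over stopping histories. Lemma 10 and a union bound over labels give
$$
\mathbb Eu=P\big(\widetilde V^Y_\lambda(S_{\rm end})>-s\big)\le P\big(\widetilde V^Y_{2\lambda}(\varnothing)>-2s\big)+ne^{-\beta s}.
$$
Substituting this into the previous bound proves the theorem. $\square$
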